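# Limited Memory and Limit Frequencies: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fudenberg, Lanzani, and Strack [2026] show that when an agent acts on a random sample of past experiences, every limit frequency of their actions is a *stochastic memory equilibrium*. We give a short, self-contained proof. A law of large numbers and the binomial formula show that a limit frequency gives each action at least the weight that equilibrium requires. The required weights sum to one, so all of these inequalities are equalities. The proof needs no stochastic approximation, drift argument, convex analysis, or total-variation estimate. The method also covers rehearsal and recency, and arbitrary measurable outcome spaces.

## 1 Introduction

A commuter who picks a route on the basis of a few remembered trips may never settle on one. The trips that come to mind vary from day to day, and each day's choice adds to the stock from which later memories are drawn. Fudenberg, Lanzani, and Strack [2026], henceforth FLS, model this feedback. Their main result (their Theorem 1) says that long-run action frequencies must reproduce themselves: they generate a distribution of memories, and best replies to those memories generate the same frequencies.

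This paper gives an elementary proof of that theorem, with the same hypotheses. The equilibrium condition equates two probability vectors, so it suffices to show that one is at least as large as the other in every coordinate. To bound the frequency of an action from below, we may discard all but finitely many of the memories that lead to it. What remains is a polynomial inequality, which passes to the limit with no further estimates. The only probabilistic limit theorem used is a law of large numbers, and we include its short proof.

We then apply the method to the two extensions of the theorem in FLS: rehearsal and recency (their Theorem 4) and a continuum of outcomes (their Theorem 6). The proof of the main theorem is complete in Appendices A.1 and A.2 and does not use either extension.

**Related Work** The model, the equilibrium concepts, and the characterization of limit frequencies are due to FLS, who give two arguments. Both start from a martingale law of large numbers. Both then approximate the distribution of memories in total variation by Le Cam's inequality, prove continuity of the induced distribution of beliefs, show that an integrated best-reply correspondence is upper hemicontinuous with compact convex values, and apply the separating hyperplane theorem. The first argument finishes with the theory of Benaïm et al. [2005] on stochastic approximation of differential inclusions. The second, given for their Theorem 6, finishes with a direct drift estimate and is the most elementary earlier proof we know. We keep the law of large numbers and the pointwise binomial-to-Poisson limit, and need none of the other steps. For rehearsal, FLS also solve a Poisson equation and prove Lipschitz bounds on its solution. We replace that analysis by iterating one linear inequality.

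The process is a generalized urn. Hill et al. [1980] show that a two-color urn with a continuous urn function converges to a fixed point of that function, and Pemantle [2007, Section 2.4] presents the drift argument for such results. Lasmar et al. [2018] use stochastic approximation for urns with many colors and samples of a fixed size.

The devices we use are classical. Comparing frequencies with averaged conditional probabilities goes back to Lévy (see Dubins and Freedman [1965]), and is a standard way to identify the limit of a convergent urn. Using total mass to turn a one-sided bound into a two-sided one is the idea behind the lemma of Scheffé [1947]. Lemma 1 combines Doeblin's minorization, in the regenerative form of Athreya and Ney [1978] and Nummelin [1978], with the usual minimality argument for invariant measures. Our contribution is to show that these devices suffice here, including for limit frequencies that are only approached approximately.

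## 2 The Model

We use the model of FLS. The sets $A$ of actions and $Y$ of outcomes are finite. In period $t=1,2,\dots$ the agent takes an action $a_t$ and observes an outcome $y_t$. Conditional on $a_t$ and everything that came before, $y_t$ has distribution $p^*_{a_t}$. The agent's prior $\mu_0$ on $\Delta(Y)^A$ has support $\Theta$, which contains $p^*$.

**Histories and Memory** An *experience* is a pair $(a,y)\in A\times Y$. The history $h_t$ lists the first $t$ experiences, and $N_t(a,y)$ counts the occurrences of $(a,y)$ in it. Fix $k>0$. At the start of period $t+1$, each of the $t$ past periods is recalled with probability $\min\{1,k/t\}$, independently of the others and of the past. The *database* $d_{t+1}\in\mathcal D=\mathbb N^{A\times Y}$ records how many times each experience is recalled. We write $|d|$ for the sum of the entries of $d$.

**Beliefs** Given a database $d$, the agent's belief is

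$$
\mu(C\mid d)=\frac{\int_C\prod_{a,y}p_a(y)^{d(a,y)}\,d\mu_0(p)}{\int_\Theta\prod_{a,y}p_a(y)^{d(a,y)}\,d\mu_0(p)} .
$$

Since $p^*\in\Theta$, the denominator can vanish only if $d$ contains an experience with $p^*_a(y)=0$. Such databases have probability zero throughout, and we assign them the belief $\mu_0$.

**Optimal Policies** Given a utility function $u:A\times Y\to\mathbb R$, let $BR(\nu)$ be the set of actions that maximize expected utility under the belief $\nu$. An *optimal Markovian policy* is a measurable map $\pi:\Delta(\Theta)\to A$ with $\pi(\nu)\in BR(\nu)$ for all $\nu$. Under $\pi$ the agent plays $a_t=b(d_t)$, where $b(d)=\pi(\mu(\cdot\mid d))$. The sets

$$
\mathcal D_a=\{d\in\mathcal D: b(d)=a\},\qquad a\in A,
$$

partition $\mathcal D$. We write $\mathbb P$ for the law of the process under $\pi$.

**Limit Action Frequencies** Let $\alpha_t(a)$ be the fraction of the first $t$ periods in which $a$ is played. A distribution $\alpha\in\Delta(A)$ is a *limit frequency* if, under some optimal Markovian policy $\pi$,

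$$
\mathbb P\Big[\limsup_{t\to\infty}\|\alpha_t-\alpha\|_\infty\le\varepsilon\Big]>0\qquad\text{for every }\varepsilon>0. \tag{1}
$$

This does not require that $\alpha_t$ converge to $\alpha$ with positive probability, and our proofs never assume that $\alpha_t$ converges.

## 3 Stochastic Memory Equilibrium

For $x\in[0,1]^A$ and $d\in\mathcal D$, define

$$
\eta_x(d)=e^{-k}\prod_{(a,y)\in A\times Y}\frac{\big(k\,x(a)\,p_a^*(y)\big)^{d(a,y)}}{d(a,y)!},
$$

with $0^0=1$. For fixed $d$, this is a monomial in $x$ with a nonnegative coefficient. For $\alpha\in\Delta(A)$, the numbers $k\alpha(a)p_a^*(y)$ sum to $k$. Hence $\eta_\alpha$ is the probability distribution on $\mathcal D$ whose coordinates are independent Poisson variables with these means.

Let $\mathcal O$ be the set of measurable maps $\rho:\Delta(\Theta)\to\Delta(A)$ such that each $\rho(\nu)$ is supported on $BR(\nu)$.

**Definition 1** (FLS). A distribution $\alpha\in\Delta(A)$ is a *stochastic memory equilibrium* if, for some $\rho\in\mathcal O$,

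$$
\alpha=\sum_{d\in\mathcal D}\eta_\alpha(d)\,\rho\big(\mu(\cdot\mid d)\big).
$$

FLS write this sum as the integral of $\rho$ against the distribution of beliefs induced by $\eta_\alpha$.

**Theorem 1** (FLS, Theorem 1). *Every limit frequency is a stochastic memory equilibrium. More precisely, if (1) holds under $\pi$, then $\alpha(a)=\eta_\alpha(\mathcal D_a)$ for all $a\in A$.*

The proof works with the lower frequencies

$$
x(a)=\liminf_{t\to\infty}\alpha_t(a),
$$

which exist on every path. The first step shows that $x(a)$ is at least the lower limit of the conditional probability of playing $a$. The second shows that each database $d\in\mathcal D_a$ contributes at least $\eta_x(d)$ to that lower limit. The third lets $x$ approach $\alpha$ to get $\alpha(a)\ge\eta_\alpha(\mathcal D_a)$, and sums over actions.

## 4 Rehearsal and Recency

FLS also allow an experience to be more memorable if it has just occurred or has just been recalled. Fix $r\ge0$. For an experience $z$, a database $d$, and an outcome $y'$, let

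$$
c_z(d,y')=\begin{cases}k+r&\text{if }d(z)\ge1\text{ or }z=(b(d),y'),\\ k&\text{otherwise.}\end{cases}
$$

Conditional on everything through period $t$, past periods are now recalled independently, and a period with experience $z$ is recalled with probability $\min\{1,c_z(d_t,y_t)/t\}$.

Write $\mathrm{Pois}(\lambda;j)=e^{-\lambda}\lambda^j/j!$. The agent's policy and a distribution $\alpha\in\Delta(A)$ determine the Markov kernel

$$
P_\alpha(d,d')=\sum_{y'\in Y}p^*_{b(d)}(y')\prod_{z=(a,y)}\mathrm{Pois}\big(c_z(d,y')\,\alpha(a)\,p_a^*(y);\,d'(z)\big).
$$

The Poisson means in each product sum to at most $k+r$. So from any database, the chain moves to the empty database $\mathbf 0$ with probability at least $e^{-(k+r)}$. Put

$$
\theta=\tfrac12e^{-(k+r)},\qquad R_\alpha(d,d')=P_\alpha(d,d')-\theta\,\delta_{\mathbf 0}(d'),
$$

where $\delta_{\mathbf 0}$ is the point mass at $\mathbf 0$. The matrix $R_\alpha$ is nonnegative, and its rows sum to $1-\theta$. We treat functions on $\mathcal D$ as row vectors.

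**Lemma 1.** *The kernel $P_\alpha$ has a unique stationary distribution $\mathcal H_\alpha$. If $f:\mathcal D\to[0,1]$ satisfies $f\ge\theta\delta_{\mathbf 0}+fR_\alpha$, then $f\ge\mathcal H_\alpha$.*

The first assertion is Lemma 2 of FLS. The second is what lets us continue to work with lower bounds. Appendix A.3 proves both.

**Definition 2** (FLS). A distribution $\alpha\in\Delta(A)$ is an *ergodic memory equilibrium* if, for some $\rho\in\mathcal O$,

$$
\alpha=\sum_{d,d'\in\mathcal D}\mathcal H_\alpha(d)\,P_\alpha(d,d')\,\rho\big(\mu(\cdot\mid d')\big).
$$

**Theorem 2** (FLS, Theorem 4). *With rehearsal and recency, every limit frequency is an ergodic memory equilibrium. More precisely, if (1) holds under $\pi$, then $\alpha(a)=\mathcal H_\alpha(\mathcal D_a)$ for all $a\in A$.*

Here the proof tracks the lower frequency of each database. As $\varepsilon$ in (1) goes to zero, these frequencies satisfy the inequality in Lemma 1, so they dominate $\mathcal H_\alpha$. Summing over actions again gives equality.

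## 5 Conclusion

Limit frequencies satisfy the equilibrium condition because each database is recalled at least as often as that condition predicts, and the predictions already account for all of the probability. This identifies the possible limits without describing the dynamics that lead to them. Like the theorems it proves, the argument does not say whether action frequencies converge.

## A Appendix

### A.1 Preliminaries

The following law of large numbers is standard. The proof is Rajchman's argument along the squares (see Chung [2001, Theorem 5.1.2]).

**Lemma A.1.** *Let $(\mathcal F_t)_{t\ge0}$ be a filtration, and let $B_t\in\mathcal F_t$ for $t\ge1$. Then*

$$
\frac1T\sum_{t=1}^T\big(\mathbf 1_{B_t}-\mathbb P[B_t\mid\mathcal F_{t-1}]\big)\to0\qquad\text{almost surely.}
$$

*Proof.* Call the sum $S_T$. Its terms are orthogonal and bounded by $1$ in absolute value, so $\mathbb E[S_T^2]\le T$. Thus $\mathbb E\sum_n(S_{n^2}/n^2)^2\le\sum_n n^{-2}<\infty$, and $S_{n^2}/n^2\to0$ almost surely. Finally, $|S_T-S_{n^2}|\le2n$ whenever $n^2\le T<(n+1)^2$. □

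### A.2 Proofs for Section 3

**Proof of Theorem 1.**

*Step 1: Averaging.* Let $\beta_t(a)=\mathbb P[a_{t+1}=a\mid h_t]$. Given $h_t$, the next experience is $(a,y)$ with probability $\beta_t(a)p_a^*(y)$. By Lemma A.1, almost surely, for all $(a,y)$,

$$
\frac{N_T(a,y)}T=p_a^*(y)\cdot\frac1T\sum_{t=0}^{T-1}\beta_t(a)+o(1).
$$

Summing over $y$ shows that the average on the right is $\alpha_T(a)+o(1)$. Hence, with $x(a)=\liminf_t\alpha_t(a)$, almost surely

$$
\frac{N_t(a,y)}t=\alpha_t(a)p_a^*(y)+o(1)\qquad\text{and}\qquad x(a)\ge\liminf_{t\to\infty}\beta_t(a). \tag{2}
$$

*Step 2: A polynomial inequality.* Fix a path on which (2) holds, and a database $d$. Periods are recalled independently, so for $t>k$,

$$
\mathbb P[d_{t+1}=d\mid h_t]=\Big(1-\frac kt\Big)^{t-|d|}\prod_{a,y}\binom{N_t(a,y)}{d(a,y)}\Big(\frac kt\Big)^{d(a,y)}.
$$

The first factor tends to $e^{-k}$. For fixed $j$, uniformly over integers $0\le N\le t$,

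$$
\binom Nj\frac1{t^j}=\frac1{j!}\prod_{i=0}^{j-1}\Big(\frac Nt-\frac it\Big)=\frac{(N/t)^j}{j!}+o(1). \tag{3}
$$

By (2) and (3), $\mathbb P[d_{t+1}=d\mid h_t]=\eta_{\alpha_t}(d)+o(1)$. The lower limit of this is at least $\eta_x(d)$, because the monomial $\eta_{(\cdot)}(d)$ is continuous and nondecreasing on $[0,1]^A$. The agent plays $a$ whenever the database lies in $\mathcal D_a$, so the second part of (2) gives

$$
x(a)\ \ge\ \sum_{d\in F}\eta_x(d)\qquad\text{for every }a\in A\text{ and every finite }F\subseteq\mathcal D_a. \tag{4}
$$

*Step 3: Adding up.* For each $\varepsilon>0$, the event in (1) has positive probability, so it contains a path on which (2) holds. On that path, $x$ satisfies (4) and $\|x-\alpha\|_\infty\le\varepsilon$. Both sides of (4) are polynomials in $x$, so letting $\varepsilon\to0$ shows that (4) holds at $\alpha$. Taking the supremum over $F$,

$$
\alpha(a)\ge\eta_\alpha(\mathcal D_a)\qquad\text{for all }a\in A.
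$$

Both sides sum to one over $a$, so equality holds for every $a$. This is Definition 1 with $\rho(\nu)=\delta_{\pi(\nu)}$. □

### A.3 Proofs for Section 4

**Proof of Lemma 1.** Define $\mathcal H_\alpha=\theta\sum_{n\ge0}\delta_{\mathbf 0}R_\alpha^n$. Its total mass is $\theta\sum_n(1-\theta)^n=1$, and it satisfies $\mathcal H_\alpha=\theta\delta_{\mathbf 0}+\mathcal H_\alpha R_\alpha$. For every probability distribution $f$ we have $fP_\alpha=\theta\delta_{\mathbf 0}+fR_\alpha$, so $\mathcal H_\alpha$ is stationary.

If $f\ge0$ and $f\ge\theta\delta_{\mathbf 0}+fR_\alpha$, then repeated substitution gives $f\ge\theta\sum_{n=0}^m\delta_{\mathbf 0}R_\alpha^n$ for every $m$. Hence $f\ge\mathcal H_\alpha$. In particular, every stationary distribution dominates $\mathcal H_\alpha$, and so equals it. □

**Proof of Theorem 2.**

*Step 1: Transition probabilities.* The derivation of (2) did not use the recall rule, so (2) still holds almost surely. Let $\mathcal G_t=\sigma(h_{t-1},d_1,\dots,d_t)$, and write $\mathrm{Bin}(N,q;j)=\binom Njq^j(1-q)^{N-j}$. For $t>k+r$ we have $\mathbb P[d_{t+1}=d'\mid\mathcal G_t]=Q_t(d_t,d')$, where

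$$
Q_t(d,d')=\sum_{y'\in Y}p^*_{b(d)}(y')\prod_{z}\mathrm{Bin}\Big(N_{t-1}(z)+\mathbf 1_{\{z=(b(d),y')\}},\ \frac{c_z(d,y')}t;\ d'(z)\Big).
$$

Fix $c$ and $j$. Uniformly over $0\le N\le t$ we have $(1-c/t)^{N-j}=e^{-cN/t}+o(1)$, so (3) gives $\mathrm{Bin}(N,c/t;j)=\mathrm{Pois}(cN/t;j)+o(1)$. By (2), almost surely,

$$
Q_t(d,d')=P_{\alpha_t}(d,d')+o(1)\qquad\text{for each pair }d,d'. \tag{5}
$$

The numbers of trials in each product sum to $t$. So for all sufficiently large $t$,

$$
Q_t(d,\mathbf 0)\ge\Big(1-\frac{k+r}t\Big)^t\ge\theta\qquad\text{for every }d. \tag{6}
$$

*Step 2: Averaging.* Fix $d'$ and a finite set $F\subseteq\mathcal D$. Using (5) when $d_t\in F$ and (6) when $d_t\notin F$, we get

$$
Q_t(d_t,d')\ge\theta\delta_{\mathbf 0}(d')+\sum_{d\in F}\mathbf 1_{\{d_t=d\}}R_{\alpha_t}(d,d')-o(1).
$$

Let $f(d)=\liminf_T\frac1T\sum_{t=1}^T\mathbf 1_{\{d_t=d\}}$. Average the last display over $t$, and apply Lemma A.1 to the events $\{d_t=d'\}\in\mathcal G_t$. Since $\mathcal D$ is countable, almost surely, for all $d'$ and all finite $F$,

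$$
f(d')\ge\theta\delta_{\mathbf 0}(d')+\sum_{d\in F}f(d)\,\liminf_{t\to\infty}R_{\alpha_t}(d,d'). \tag{7}
$$

Because $a_t=b(d_t)$, we also have, for all $a$ and all finite $F$,

$$
x(a)\ge\sum_{d\in F\cap\mathcal D_a}f(d). \tag{8}
$$

*Step 3: Adding up.* By (1), for each $n$ there is a path on which (7) and (8) hold and $\limsup_t\|\alpha_t-\alpha\|_\infty\le1/n$. Let $f_n$ be the function $f$ on that path, and put $f_*(d)=\liminf_nf_n(d)$.

As $n\to\infty$, the value of $x$ on the $n$th path tends to $\alpha$. The lower limit in (7) tends to $R_\alpha(d,d')$, because each entry of $R_\alpha$ is continuous in $\alpha$. Take lower limits in $n$ in (7) and (8), and then the supremum over $F$. This gives

$$
f_*\ge\theta\delta_{\mathbf 0}+f_*R_\alpha\qquad\text{and}\qquad\alpha(a)\ge\sum_{d\in\mathcal D_a}f_*(d).
$$

Lemma 1 now yields $\alpha(a)\ge\mathcal H_\alpha(\mathcal D_a)$ for all $a$. Both sides sum to one over $a$, so they are equal. Since $\mathcal H_\alpha P_\alpha=\mathcal H_\alpha$, this is Definition 2 with $\rho(\nu)=\delta_{\pi(\nu)}$. □

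## B Supplementary Appendix: A Continuum of Outcomes

Return to the recall rule of Section 2, and let $Y$ be any measurable space. A database is now a finite unordered list of experiences. We assume only that the posterior is a measurable function of the list, for each list length, so that the chosen action $b$ is measurable too. This includes the setting of FLS's Online Appendix B.8, where $Y$ is locally compact Polish and the posterior is given by Bayes' rule with positive, jointly continuous densities.

For $\alpha\in\Delta(A)$, let $\eta_\alpha$ be the law of the following database. First draw independent Poisson counts $n(a)$ with means $k\alpha(a)$. Then, for each $a$, draw $n(a)$ independent outcomes from $p_a^*$. This is the Poisson point process used by FLS, and Definition 1 applies with an integral in place of the sum.

**Theorem 3** (extending FLS, Theorem 6). *Theorem 1 holds for every measurable outcome space $Y$.*

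The proof uses the bounded differences inequality (McDiarmid [1989]). If $V$ is a measurable function of $t$ independent random elements, and changing any one of them changes $V$ by at most $c$, then

$$
\mathbb P\big[|V-\mathbb EV|\ge\delta\big]\le2e^{-2\delta^2/(tc^2)}\qquad\text{for all }\delta>0.
$$

*Proof.* Draw independent outcomes $Y_{a,j}\sim p_a^*$ in advance, and let the $j$th use of $a$ produce $Y_{a,j}$. This standard construction leaves the law of the process unchanged (see Lattimore and Szepesvári [2020, Section 4.6]).

For $m\in\mathbb N^A$ with $|m|=t>k$, consider the $t$ experiences $(a',Y_{a',j})$ with $j\le m(a')$. Holding their outcomes fixed, let $V_a(m)$ be the probability that $b$ selects $a$ when each of them is recalled independently with probability $k/t$. Then $\beta_t(a)=V_a(t\alpha_t)$. Put $v_a(m)=\mathbb E[V_a(m)]$.

An outcome matters only when it is recalled, so changing one outcome changes $V_a(m)$ by at most $k/t$. Hence

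$$
\mathbb P\big[|V_a(m)-v_a(m)|\ge\delta\big]\le2e^{-2\delta^2t/k^2}.
$$

There are at most $(t+1)^{|A|}$ vectors $m$ with $|m|=t$. A union bound and the Borel–Cantelli lemma therefore give $\beta_t(a)=v_a(t\alpha_t)+o(1)$ almost surely.

For $n\in\mathbb N^A$, let $g_a(n)$ be the probability that $b$ selects $a$ when the database consists of $n(a')$ independent draws from $p^*_{a'}$ for each $a'$. Conditioning on the numbers of recalled experiences,

$$
v_a(m)=\sum_{n\in\mathbb N^A}g_a(n)\Big(1-\frac kt\Big)^{t-|n|}\prod_{a'\in A}\binom{m(a')}{n(a')}\Big(\frac kt\Big)^{n(a')}.
$$

Lemma A.1, applied to the events $\{a_t=a\}$, gives $x(a)\ge\liminf_t\beta_t(a)$ almost surely. So by (3), almost surely, for every $a$ and every finite $F\subseteq\mathbb N^A$,

$$
x(a)\ge\sum_{n\in F}g_a(n)\,e^{-k}\prod_{a'\in A}\frac{(kx(a'))^{n(a')}}{n(a')!}.
$$

By (1), these polynomial inequalities hold at points arbitrarily close to $\alpha$, and therefore at $\alpha$. Taking the supremum over $F$ gives $\alpha(a)\ge\eta_\alpha(\mathcal D_a)$. Both sides sum to one over $a$, so they are equal. □
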